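# DriftSieve: A Near-minimax Learning Algorithm for General Losses under Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

When the distribution behind a data stream keeps changing, old data are plentiful but biased, and recent data are accurate but scarce. We present an adaptive algorithm that handles this trade-off for any bounded loss and any model class with uniform convergence. We compare it, at every distribution, with an oracle that faces a single abrupt drift and is told its time, its size and the old distribution. The algorithm matches this oracle up to logarithmic factors and a uniform-convergence term, and no learner can beat the oracle. Learning under arbitrary drift therefore reduces to an i.i.d. problem. As an application we determine, up to logarithms, the minimax risk of least-squares regression over every convex class that shatters two points. For drift $\Delta$ per step and fat-shattering dimension $\gamma^{-p}$, this risk is $\Delta^{\min\{1/2,\ 2/(3+p),\ 1/p\}}$. For every $p>0$, a sliding window of any fixed length is polynomially worse.

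## 1 Introduction

A model trained on a stream is judged on the current distribution, although all of its training data come from earlier ones. The basic question about concept drift is how small the risk can be in this situation, and whether a learner can reach that level without being told how the distribution moved.

Tahmasbi, Jothimurugesan, Tirthapura and Gibbons [20] study this question through competitive analysis. Their algorithm DriftSurf is compared with Aware, an oracle that is told when abrupt drifts occur and restarts after each one. Aware has two limitations as a benchmark. It has nothing to train on when the distribution changes at every step. It also discards old data that may still describe most of the current distribution. Much of the theory replaces Aware by the best sliding window, which is minimax optimal for agnostic binary classification [4, 12]. To our knowledge, the right benchmark for general losses and classes was not known, and neither was the minimax rate of agnostic nonparametric least squares.

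We show that the right benchmark is a stronger form of Aware, which we call Informed. It faces one abrupt drift, and it knows the time of the drift, a bound on its size, and the old distribution exactly. Our algorithm, DriftSieve, knows none of these, and its stream may change at every step. We prove the following.

(i) At every current distribution, DriftSieve is risk-competitive with Informed, up to logarithmic factors and an additive uniform-convergence term (Theorem 2). The loss may be arbitrary.

(ii) The risk of Informed is unavoidable. With the same slack, it therefore characterizes the minimax risk under gradual drift (Corollary 1).

(iii) DriftSieve automatically exploits curvature and low noise (Theorem 3). For the square loss on a convex class, its rate is minimax up to logarithms and is an explicit function of the fat-shattering dimension (Theorem 4). Sliding windows miss this rate by a polynomial factor, even for very smooth classes (Proposition 1).

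These results are statistical. DriftSieve stores the stream and solves convex programs of exponential size, and we have not optimized the logarithms.

## 2 Related Work

Guarantees under drift fall into three groups: tuned windows, adaptive windows, and weighted risk minimization. The first group begins with Bartlett [3] and Helmbold and Long [9]. For VC dimension $d$ and drift $\Delta$ per step, the optimal error is of order $\sqrt{d\Delta}$ in the realizable case and $(d\Delta)^{1/3}$ in the agnostic case [4, 12]. Mohri and Muñoz Medina [17] extend the window upper bound to bounded losses. Mazzetto and Upfal [15] show that windows are optimal for certain density estimation problems.

Adaptive methods choose the window from the data [8, 10, 14, 20]. The closest general guarantee to ours is that of Mazzetto and Upfal [14]. Their algorithm attains the best sum of a uniform-convergence bound and a drift bound over all windows. Both [14] and [17] measure drift by discrepancy, which can be smaller than the total variation distance used here, so our theorems do not subsume theirs.

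Brock and Nagler [5, 6] prove fast rates for risk minimization with weights indexed by time, including nonparametric examples. In DriftSieve the weight of a point also depends on its content and on which models are still under consideration. Ma et al. [13] give evidence that efficient algorithms cannot reach the optimal rate for drifting halfspaces with label noise. An efficient version of our general theorem is thus unlikely.

We borrow several ideas. Baby et al. [2] denoise drifting losses with wavelets in time, and our identity (2) is a Haar expansion. Shrinking sets of near-minimizers come from Koltchinskii [11], and the median trick from Nemirovsky and Yudin [18]. Our distribution-dependent benchmark is in the spirit of Cai and Low [7]. Bounding a conditional mean by mutual information follows [19, 21]. The main new step is an iteration of that bound, which converts an arbitrary learner for one abrupt drift into a bound on a local complexity (Lemmas 2 and 3).

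## 3 Model and Preliminaries

Data points lie in a set $\mathcal Z$, which we take to be countable to avoid measurability issues. Each model $w$ in a class $\mathcal F$ has a loss $f_w:\mathcal Z\to[0,1]$. Learners output a member of $\mathcal F$ and may be randomized.

For a signed measure $\mu$, write $\mu u=\sum_z\mu(z)u(z)$ and $\phi(\mu)=\inf_w\mu f_w$. The point mass at $z$ is $[z]$. The *excess risk* of $w$ under $P$ is $\mathcal E_P(w)=Pf_w-\phi(P)$, and $\mathcal F_P(\rho)=\{w:\mathcal E_P(w)\le\rho\}$. For $S\subseteq\mathcal F$, define the seminorms
$$\|\mu\|_S=\sup_{w,w'\in S}\mu(f_w-f_{w'}),\qquad \|\mu\|=\|\mu\|_{\mathcal F}.$$

Like [20], we assume a bound $\mathcal H$ on the statistical error, here in Rademacher form. With independent uniform signs $\sigma_i$, we require
$$\mathbb E\Big\|\sum_{i\le n}\sigma_i[z_i]\Big\|\le n\mathcal H(n)\qquad\text{for all }n\text{ and all }z_1,\dots,z_n. \tag{1}$$
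The function $\mathcal H:(0,\infty)\to(0,1]$ is known and nonincreasing, and $\sqrt x\,\mathcal H(x)$ is nondecreasing. An example is $\mathcal H(x)=\min\{1,hx^{-\alpha}\}$ with $0<\alpha\le1/2$.

At time $t$ the learner holds independent points $Z_1,\dots,Z_t$, indexed by **age**, with $Z_i\sim P_i$. It is evaluated on the current distribution $P_0$. The drift over the last $n$ steps is
$$V(n)=\max_{i\le n}\mathrm{TV}(P_i,P_0).$$
The stream has **speed** $\Delta$ if $\mathrm{TV}(P_{i-1},P_i)\le\Delta$ for all $i$, in which case $V(n)\le n\Delta$. Let $\mathfrak M_t(\Delta)$ be the minimax expected excess risk over streams of speed $\Delta$.

We have two goals: **(G1)** to compete at every $P_0$, without knowing $V$, with an oracle that no learner can beat; and **(G2)** to determine $\mathfrak M_t(\Delta)$ explicitly when the loss is curved.

Throughout, $L=\lceil\log_2(t+1)\rceil$. The symbols $C$, $c$ and $\lesssim$ denote or hide absolute positive constants, unless stated otherwise.

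## 4 DriftSieve: Adaptive Learning by Correcting a Long Window

DriftSieve keeps a set $S$ of candidate models. In each round it estimates the differences between their risks and discards the models that are clearly worse. Each estimate starts from a long window and corrects its bias one time scale at a time.

Consider a substream $Y_1,Y_2,\dots$, ordered by age, with laws $Q_1,Q_2,\dots$. Let $\bar Q_n$ be the average of the first $n$ laws, and $\hat Q_n$ the empirical measure of the first $n$ points. Then
$$Q_1=\bar Q_{2^K}+\sum_{k<K}\big(\bar Q_{2^k}-\bar Q_{2^{k+1}}\big). \tag{2}$$
The following procedure estimates $\bar Q_n-\bar Q_{2n}$ with target accuracy $\eta$.

**Procedure Correct$(S,n,\eta)$**

1. Draw independent uniform signs $s_1,\dots,s_n$. Let $(A_i,B_i)$ be $(Y_i,Y_{n+i})$ if $s_i=1$, and $(Y_{n+i},Y_i)$ otherwise. For $b\in\mathbb R^n$ put
$$\mu_n(b)=\frac1{2n}\sum_{i\le n}b_i\big([A_i]-[B_i]\big),\qquad |b|_1=\frac1n\sum_{i\le n}|b_i|.$$
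2. With the pairs held fixed, define
$$\Psi(\delta)=\min_{\hat b:\{\pm1\}^n\to[-1,1]^n}\ \ \max_{b\in[-1,1]^n,\ |b|_1\le\delta}\ \mathbb E\,\big\|\mu_n(\hat b(\tilde s)-b)\big\|_S,$$
where $\tilde s$ is a vector of independent signs with mean $b$.
3. Let $\hat\delta$ be the largest $\delta\in[0,1]$ with $\Psi(\delta)\le\eta$, and let $\hat b$ be optimal for $\hat\delta$. Return $\mu_n(\hat b(s))$.

The radius $\hat\delta$ exists because $\Psi$ is continuous and $\Psi(0)=0$.

Given the pairs, the signs $s_i$ are independent, with some mean vector $\beta$. Since $\mu_n(s)=\hat Q_n-\hat Q_{2n}$, we have $\mathbb E\mu_n(\beta)=\bar Q_n-\bar Q_{2n}$. Without drift $\beta=0$, and under small drift $|\beta|_1$ is small. Step 3 selects the estimator that tolerates the most drift while meeting the target accuracy. This is why $V$ need not be known.

**Algorithm 1: DriftSieve at time $t$**

1. Set $q=16L+1$ and $R=(L+1)q$. If $t<R$, return any model. Otherwise split the data into $R$ substreams by age modulo $R$. Each substream is used once.
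2. Take $q$ substreams. Let $S_0$ contain one model for each pattern of values $\lfloor tf_w(z)\rfloor$ that $\mathcal F$ realizes on their points. Thus $|S_0|\le(t+1)^t$.
3. For $r=0,\dots,L-1$:
   - Set $\rho=2^{-r}$ and $\eta=\rho/(600L)$. Let $K$ be the least integer $k\ge0$ with $\mathcal H(2^k)\le\eta$, capped at $\lfloor\log_2(t/R)\rfloor$.
   - On each of $q$ fresh substreams, compute $\hat Q_{2^K}+\sum_{k<K}\mathrm{Correct}(S_r,2^k,\eta)$.
   - Let $\hat\mu$ be the estimate whose median $\|\cdot\|_{S_r}$-distance to these $q$ estimates is smallest.
   - Set $S_{r+1}=\{w\in S_r:\hat\mu f_w\le\min_{w'\in S_r}\hat\mu f_{w'}+\rho/4\}$.
4. Return any $\hat w\in S_L$.

No stopping rule is needed. Late rounds may demand more accuracy than the data allow, but they only choose among models that are already good.

## 5 Analysis of DriftSieve

We first define the oracle.

**Definition 1.** Informed is given a distribution $Q$, a radius $\delta$, and $\lfloor m\rfloor$ i.i.d. points from an unknown $P$ with $\mathrm{TV}(P,Q)\le\delta$. Its risk is
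$$G_Q(m,\delta)=\inf_{\text{learners}}\ \sup_{P:\ \mathrm{TV}(P,Q)\le\delta}\mathbb E\,\mathcal E_P(\hat w).$$
Its risk at speed $\Delta$ is $O_Q(\Delta)=\sup_{n=0,1,2,\dots}G_Q(n,(n+1)\Delta)$.

No learner can improve on this risk.

**Lemma 1.** For every learner and every $Q$, the worst-case expected excess risk over streams of speed $\Delta$ that rest at $Q$ and then move away from it linearly is at least $O_Q(\Delta)$.

*Proof.* Let $\mathrm{TV}(P,Q)\le(n+1)\Delta$. Put $P_i=(1-\frac i{n+1})P+\frac i{n+1}Q$ for $i\le n$, and $P_i=Q$ for $i>n$. This stream has speed $\Delta$. Informed can simulate it from $Q$ and $n$ points of $P$, and then run the learner. ∎

### 5.1 For an Arbitrary Loss

We connect DriftSieve to Informed through random perturbations of $P$ that are small in total variation and no larger than sampling noise.

**Definition 2.** An *$(m,\delta)$-tilt* of $P$ is a random function $g$ on $\mathcal Z$ such that $|g|\le1/2$ and $P|g|\le\delta$ almost surely, and
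$$\mathbb E\,e^{P(gu)}\le e^{Pu^2/(2m)}\quad\text{for all bounded }u.$$
The *local complexity* $\omega_P(\rho;m,\delta)$ is the supremum of $\mathbb E\|gP\|_{\mathcal F_P(\rho)}$ over all such tilts.

Both $G$ and $\omega$ are nonincreasing in $m$ and nondecreasing in $\delta$. The next lemma shows that the local complexity is small whenever Informed does well.

**Lemma 2.** For every $(m,\delta)$-tilt $g$ of $P$ and every integer $J\ge1$,
$$\phi(P)-\mathbb E\,\phi((1+g)P)\le\tfrac32J\,G_P(m/32,2\delta)+2^{-J}.$$
Consequently, $\omega_P(\rho;m,\delta)\le2\rho+3J\,G_P(m/32,2\delta)+2^{1-J}$.

The proof (Appendix A.1) repeatedly replaces the tilt by its posterior mean given a sample from the tilted distribution. Each replacement costs one use of Informed and divides the mean square of the tilt by four.

The local complexity also controls the finite problem solved by Correct.

**Lemma 3.** Fix $S\subseteq\mathcal F_P(\rho)$ with $|S|\le(t+1)^t$. Let $Y_1,\dots,Y_{2n}$ be independent, with laws within total variation $\delta\in(0,1]$ of $P$. Then for every $\tau\in(0,1]$,
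$$\mathbb E\,\Psi(\delta)\lesssim L\tau\,\omega_P\Big(\rho;\frac{\tau^2n}{64},\frac\delta\tau\Big)+\frac{L^2}\tau\,\delta\,\mathcal H(n\delta)+\frac1t.$$

The difficulty is that the error of Correct is supported on the sample, whereas a tilt has a bounded density with respect to $P$. The proof (Appendix A.1) splits the error into $O(L)$ tilts, $O(L)$ measures controlled by (1), and a negligible remainder.

For $N\le t$, define the uniform-convergence term
$$B(N)=\mathcal H(N)+\max_{n\le N}V(n)\,\mathcal H(nV(n)),$$
where terms with $V(n)=0$ are zero. Applying Lemma 3 in each round gives the following guarantee, proved in Appendix A.1.

**Theorem 1.** Let $\Lambda_0=CL^{10}$ for a sufficiently large $C$. Fix $N\le t$ and $\varepsilon\ge\Lambda_0(B(N)+1/t)$. Suppose that
$$\omega_{P_0}\big(\rho;\ n/\Lambda_0,\ \Lambda_0V(n)\big)\le3\rho\qquad\text{for all }\rho\ge\varepsilon\text{ and }1\le n\le N.$$
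Then $\mathcal E_{P_0}(\hat w)\le2\varepsilon$ with probability at least $1-1/t$.

This yields our main result, which achieves goal G1.

**Theorem 2.** Let $\Lambda=32\Lambda_0$. For every problem satisfying (1) and every stream, with probability at least $1-1/t$,
$$\mathcal E_{P_0}(\hat w)\le\Lambda\,\min_{N\le t}\Big[\max_{n\le N}G_{P_0}\big(n/\Lambda,\ \Lambda V(n)\big)+B(N)+\frac1t\Big].$$

*Proof.* Fix the minimizing $N$, and let $G$ be the inner maximum. By Lemma 2 with $J=L$, the local complexities in Theorem 1 are at most $2\rho+3LG+2/t$. Apply Theorem 1 with $\varepsilon=\max\{\Lambda_0(B(N)+1/t),\ 3LG+2/t\}$. ∎

If the last drift occurred $N$ steps ago, then $V(N)=0$ and the bound is at most $\Lambda(\mathcal H(N)+1/t)$. Up to $\Lambda$, this is the guarantee of Aware. For gradual drift we obtain a two-sided statement.

**Corollary 1.** Let $1/t\le\Delta\le1$. On every stream of speed $\Delta$,
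$$\mathbb E\,\mathcal E_{P_0}(\hat w)\le\Lambda\big[O_{P_0}(\Lambda^2\Delta)+3\mathcal H(1/\Delta)+2/t\big].$$
Hence
$$\sup_QO_Q(\Delta)\ \le\ \mathfrak M_t(\Delta)\ \le\ \Lambda\Big[\sup_QO_Q(\Lambda^2\Delta)+3\mathcal H(1/\Delta)+2/t\Big].$$

*Proof.* Take $N=\lfloor1/\Delta\rfloor$. For $n\le N$ put $x=n^2\Delta\le1/\Delta$. Then $V(n)\mathcal H(nV(n))\le\sqrt{\Delta x}\,\mathcal H(x)\le\mathcal H(1/\Delta)$. Also $\mathcal H(N)\le\sqrt2\,\mathcal H(1/\Delta)$, so $B(N)\le3\mathcal H(1/\Delta)$. Now use Theorem 2 and Lemma 1. ∎

The additive term is the statistical error of $1/\Delta$ points with no drift at all. For every $Q$, the quantity $O_Q(\Delta)$ is at least the ordinary minimax risk with $\lfloor1/\Delta\rfloor$ i.i.d. points. The additive term is therefore absorbed whenever $\mathcal H$ is the true i.i.d. rate, as in agnostic binary classification. Theorem 4 shows that it is also harmless for least squares. We do not know whether it can be removed for all problems.

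### 5.2 In Presence of Curvature

Now let $z=(x,y)$, let the models be functions $w(x)\in[0,1]$, and let $f_w(x,y)$ be a 1-Lipschitz function of $w(x)$. Let $d(\gamma)$ be the fat-shattering dimension of $\mathcal F$. This is the largest number of points $x_i$ admitting levels $c_i$ such that, for every sign pattern $\sigma$, some $w$ satisfies $\sigma_i(w(x_i)-c_i)\ge\gamma$ for all $i$.

A distribution $P$ satisfies the *Bernstein condition* with parameters $b\ge1$ and $\theta\in[0,1]$ if $P(f_w-f_{w'})^2\le b\rho^\theta$ for all $\rho>0$ and all $w,w'\in\mathcal F_P(\rho)$. Define
$$r_\theta(\Delta)=\sup_{0<\gamma\le1}\ \min\Big\{\gamma,\ \ \gamma\,(d(\gamma)\Delta)^{1/3},\ \ (\gamma\,d(\gamma)\Delta)^{1/(3-\theta)}\Big\}.$$

**Theorem 3.** There is a choice of $\mathcal H$, depending only on $d(\cdot)$ and $t$, with the following property. If the stream has speed $\Delta\in[1/t,1]$ and $P_0$ satisfies the Bernstein condition, then
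$$\mathbb E\,\mathcal E_{P_0}(\hat w)\lesssim\sqrt b\,L^{13}\big(r_\theta(\Delta)+1/t\big).$$

The proof (Appendix A.2) bounds the local complexity by chaining. The algorithm does not know $\Delta$, $b$ or $\theta$, and past distributions need not satisfy the condition. For a VC class, $r_\theta(\Delta)\le(d\Delta)^{1/(3-\theta)}$, which interpolates between the two classical rates. For a convex class and a strongly convex loss, such as the logistic loss of bounded predictors, every distribution has $\theta=1$.

For least squares the bound is sharp, which achieves goal G2.

**Theorem 4.** Let $\mathcal F$ be convex, with $d(\gamma_0)\ge2$ for some $\gamma_0>0$. Let $f_w(x,y)=(w(x)-y)^2/4$, with rational labels $y\in[-1,2]$. For $1/t\le\Delta\le1$, with constants depending only on $\gamma_0$,
$$\frac{r_1(\Delta)}{\log(2/\Delta)}\ \lesssim\ \mathfrak M_t(\Delta)\ \lesssim\ r_1(\Delta)\,\log^{13}(2/\Delta).$$
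If $d(\gamma)\asymp\gamma^{-p}$ as $\gamma\to0$, then $r_1(\Delta)\asymp\Delta^{\min\{1/2,\ 2/(3+p),\ 1/p\}}$.

The lower bound (Appendix A.2) applies Lemma 2 to a tilt supported on a shattered set.

## 6 Comparison with Sliding Windows

A *window learner* fixes a length $n$, possibly using knowledge of $\Delta$. It then applies an arbitrary base learner to the unordered collection of the last $n$ points.

**Proposition 1.** In the setting of Theorem 4, suppose $d(\gamma)\asymp\gamma^{-p}$ with $p>0$. Every window learner has worst-case expected excess risk at least
$$c_{\mathcal F}\,\frac{\Delta^{\min\{2/(4+p),\ 1/(1+p)\}}}{\log(2/\Delta)}$$
over streams of speed $\Delta$, where $c_{\mathcal F}>0$ depends only on the class.

The proof is in Appendix A.2. Table 1 compares the rates.

| Class | Minimax rate, attained by DriftSieve | Lower bound for window learners |
|---|---|---|
| $0<p\le1$ | $\Delta^{1/2}$ | $\Delta^{2/(4+p)}$ |
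| $1\le p\le2$ | $\Delta^{2/(3+p)}$ | $\Delta^{2/(4+p)}$ |
| $2\le p\le3$ | $\Delta^{2/(3+p)}$ | $\Delta^{1/(1+p)}$ |
| $p\ge3$ | $\Delta^{1/p}$ | $\Delta^{1/(1+p)}$ |

*Table 1: Excess square loss at speed $\Delta$, ignoring logarithms.*

Hölder functions of smoothness $s$ in dimension $D$ have $p=D/s$. For Lipschitz functions on the unit square, the minimax rate is $\Delta^{2/5}$, while windows cannot beat $\Delta^{1/3}$. When $s\ge D$, the rate is $\sqrt\Delta$, the same as for a two-parameter model.

## 7 Conclusion

Up to logarithms and a uniform-convergence term, learning under arbitrary unknown drift is no harder than recovering from one announced drift away from a known distribution. DriftSieve achieves this at every distribution and for every bounded loss. The reduction gives the minimax rate of least squares over convex classes and shows that fixed sliding windows fall polynomially short of it. It remains open to remove the uniform-convergence term and to find efficient implementations for particular classes.

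## A Proofs from the Analysis of DriftSieve

Put $\Gamma(x)=x\mathcal H(x)$ and $\Gamma(0)=0$. We use four standard facts, in which $I$ denotes mutual information.

**(F1)** $\Gamma$ is nondecreasing, and $\Gamma(\lambda x)\le\lambda\Gamma(x)$ for $\lambda\ge1$. Hence $\mathbb E\Gamma(X)\le2\Gamma(a)$ whenever $X\ge0$ and $\mathbb EX\le a$.

**(F2)** If $\mathbb Ee^{F(X,u)}\le1$ for every fixed $u$, then $\mathbb EF(X,U)\le I(X;U)$. This is the Donsker–Varadhan inequality.

**(F3)** $I(X;U)\le\mathbb E\,\mathrm{KL}(\mathrm{law}(U\mid X)\,\|\,\nu)$ for every fixed distribution $\nu$.

**(F4)** In any seminorm, the expected error of $\mathbb E[X\mid U]$ is at most twice that of any estimator of $X$ based on $U$. This follows from the triangle inequality and Jensen's inequality.

### A.1 For an Arbitrary Loss

**Proof of Lemma 2.** Set $g_0=g$. Given $g_j$, let $U_j$ consist of $\lfloor m/32\rfloor$ i.i.d. points from
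$$P^{(j)}=\frac{(1+g_j)P}{1+Pg_j},$$
and set $g_{j+1}=\mathbb E[g_j\mid U_j]$. By Jensen's inequality, every $g_j$ is an $(m,\delta)$-tilt. Since $1+Pg_j\in[1/2,3/2]$,
$$\mathrm{TV}(P^{(j)},P)\le2\delta,\qquad \mathrm{KL}(P^{(j)}\|P)\le\chi^2(P^{(j)}\|P)\le4Pg_j^2.$$

Run Informed, with centre $P$, on $U_j$, and let $\tilde w$ be its output. Given $U_j$, this output is independent of $g_j$. So, up to an arbitrarily small slack,
$$\mathbb E\phi((1+g_{j+1})P)\le\mathbb EP[(1+g_{j+1})f_{\tilde w}]=\mathbb EP[(1+g_j)f_{\tilde w}]\le\mathbb E\phi((1+g_j)P)+\tfrac32G_P(m/32,2\delta).$$

Next apply (F2) to $P(g_ju)-Pu^2/(2m)$ with $u=mg_{j+1}$, and then apply (F3):
$$\frac m2\,\mathbb EPg_{j+1}^2\le I(g_j;U_j)\le\frac m8\,\mathbb EPg_j^2.$$
Thus $\mathbb EP|g_J|\le2^{-J}$, and so $\mathbb E\phi((1+g_J)P)\ge\phi(P)-2^{-J}$. Summing the costs over $j<J$ proves the first claim.

For the second claim, note that
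$$\sup_{w\in\mathcal F_P(\rho)}P(-gf_w)\le\rho+\phi(P)-\phi((1+g)P).$$
Add the same inequality for the tilt $-g$ and take expectations. ∎

**Proof of Lemma 3.**

*Step 1: a least favourable error.* Fix the pairs. The risk defining $\Psi(\delta)$ is convex in $\hat b$ and jointly continuous on compact sets. By the minimax theorem, some prior on $b$ has Bayes risk $\Psi(\delta)$. Under this prior put $e=b-\mathbb E[b\mid\tilde s]$. Then
$$\Psi(\delta)\le\mathbb E\|\mu_n(e)\|_S,\qquad |e|_1\le2\delta,\qquad |e_i|\le2.$$

Let $b'$ be a conditionally independent copy of $b$ given $\tilde s$. Then $b-b'=(\tilde s-b')-(\tilde s-b)$, and the two brackets have the same law. Given $b$, the coordinates of $\tilde s-b$ are independent, centred and bounded by 2. Hence, for every convex $F$,
$$\mathbb EF(e)\le\mathbb EF(b-b')\le\tfrac12\mathbb EF(2(\tilde s-b))+\tfrac12\mathbb EF(-2(\tilde s-b))\le\mathbb EF(4\sigma). \tag{3}$$

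*Step 2: passing to $P$.* Independently for each $i$, couple $Y_i$ with $Y_i'\sim P$ so that they differ with probability at most $\delta$. Form pairs $(A_i',B_i')$ with the same swaps. These pairs are i.i.d. from $P\otimes P$. Draw $e$ as in Step 1, independently of everything else given the original pairs, and put
$$\xi=\frac1{2n}\sum_ie_i([A_i']-[B_i']).$$
In expectation at most $2n\delta$ pairs have changed. By (3), (1) and (F1),
$$\mathbb E\|\mu_n(e)-\xi\|\lesssim\delta\mathcal H(n\delta).$$
By (3) and the inequality $\cosh(2x-2y)\le\frac12(\cosh4x+\cosh4y)$, the random measure $X=\xi$ satisfies
$$\ln\mathbb Ee^{nXu}\le nP(\cosh4u-1)\quad\text{for all bounded }u. \tag{4}$$
Property (4) is preserved by conditional expectation.

*Step 3: information bounds energy.* Define the energy of a random function $g$ as $\mathcal K(g)=\mathbb EP[\,|g|\ln(1+|g|)\,]$. Suppose $X$ satisfies (4) and $\mathbb E[X\mid U]=\bar gP$ with $\bar g$ bounded. We claim that
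$$\mathcal K(\bar g)\le32\,I(X;U)/n. \tag{5}$$
Indeed, (F2) with $u=\frac14\operatorname{arsinh}(\bar g/4)$ gives $\mathbb EP\,h(|\bar g|/4)\le I(X;U)/n$, where $h(x)=\int_0^x\operatorname{arsinh}y\,dy$. By concavity, $h(x)\ge\frac x2\operatorname{arsinh}x\ge\frac x2\ln(1+x)$ and $\ln(1+x/4)\ge\frac14\ln(1+x)$. This proves (5).

Let $U_*\in S\times S$ be a pair attaining $\|\xi\|_S$, and write $\mathbb E[\xi\mid U_*]=g_0P$. Then
$$\mathbb E\|\xi\|_S\le\mathbb E\|g_0P\|_S,\qquad P|g_0|\le2\delta.$$
The function $g_0$ is bounded, because $U_*$ takes finitely many values and $\mathbb E|\xi|\le2P$ as measures. By (5), $\mathcal K(g_0)\le64\,t\ln(t+1)$.

*Step 4: contracting the energy.* Put
$$a=(t+1)^{-2},\qquad m_1=\frac n{256},\qquad m_2=\frac{n\tau}{768\ln(1/a)}.$$
Given $g_j$, write $g_j=g^\circ+g^+-g^-$, where $g^\circ=g_j\mathbf 1\{|g_j|\le\tau\}$ and $g^\pm=|g_j|\mathbf 1\{\pm g_j>\tau\}$. Let $U_j$ consist of the following conditionally independent observations, for each $z$ with $P(z)>0$:

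- a Gaussian $y(z)$ with mean $g^\circ(z)$ and variance $1/(m_1P(z))$;
- two Poisson counts $\Pi^\pm(z)$ with means $m_2g^\pm(z)P(z)$.

Set $g_{j+1}=\mathbb E[g_j\mid U_j]$. Every $g_j$ is bounded and has $P|g_j|\le2\delta$, and every $g_jP$ satisfies (4).

Apply (F3), taking as reference centred Gaussians and Poisson counts with means $m_2aP(z)$. This gives
$$I(g_j;U_j)\le\frac{m_1}2\mathbb EP(g^\circ)^2+m_2\,\mathbb EP\Big[|g_j|\ln\frac{|g_j|}a\,\mathbf 1\{|g_j|>\tau\}\Big]+2m_2a.$$
For $0\le x\le\tau$ we have $x^2/2\le x\ln(1+x)$. For $x>\tau$ we have $\ln(x/a)\le(3/\tau)\ln(1/a)\ln(1+x)$. So the information is at most $\frac n{256}\mathcal K(g_j)+2m_2a$, and (5) yields
$$\mathcal K(g_{j+1})\le\mathcal K(g_j)/8+a.$$
After $J=O(L)$ steps, $\mathcal K(g_J)\le3a$. Splitting at $|g_J|=1$,
$$\mathbb E\|g_JP\|\le\mathbb EP|g_J|\le\sqrt{2\mathcal K(g_J)}+2\mathcal K(g_J)\lesssim1/t.$$

*Step 5: the cost of one step.* The difference $g_j-g_{j+1}$ is a signed sum of the posterior errors of $g^\circ$, $g^+$ and $g^-$.

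Let $\zeta=g^\circ-\mathbb E[g^\circ\mid U_j]$. Then $|\zeta|\le2\tau$ and $P|\zeta|\le4\delta$. Let $g'$ be a conditionally independent copy of $g^\circ$ given $U_j$. For finitely supported $u$,
$$P[(g^\circ-g')u]=P[(y-g')u]-P[(y-g^\circ)u],$$
and each term on the right is a centred Gaussian with variance $Pu^2/m_1$. Jensen's inequality and Cauchy–Schwarz give $\mathbb Ee^{P(\zeta u)}\le e^{2Pu^2/m_1}$. This extends to bounded $u$ by dominated convergence. Therefore $\zeta/(4\tau)$ is a $(\tau^2n/64,\delta/\tau)$-tilt, and
$$\mathbb E\|\zeta P\|_S\le4\tau\,\omega_P(\rho;\tau^2n/64,\delta/\tau).$$

Estimate $g^\pm P$ by $\Pi^\pm/m_2$. Condition on $g_j$ and symmetrize with an independent copy of $\Pi^\pm$. The difference of the two copies is a sum of point masses with independent uniform signs, and their expected number is at most $4m_2\delta$. By (F4), (1) and (F1),
$$\mathbb E\big\|(g^\pm-\mathbb E[g^\pm\mid U_j])P\big\|\le\frac{4\,\Gamma(4m_2\delta)}{m_2}\lesssim\frac L\tau\,\delta\mathcal H(n\delta).$$

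Summing these bounds over $j<J$, and adding the errors from Steps 2 and 4, proves the lemma. ∎

**Proof of Theorem 1.** Write $P=P_0$ and $B=B(N)$. By (1) with $n=1$, all loss differences are at most $\mathcal H(1)$. If $N<R$, then $\varepsilon\ge\Lambda_0\mathcal H(1)/\sqrt R\ge\mathcal H(1)$ and there is nothing to prove. So assume $N\ge R$, and put $k_*=\lfloor\log_2(N/R)\rfloor$. Note that $R\lesssim L^2$ and $\mathcal H(2^{k_*})\le\sqrt{2R}\,B$.

*Errors that do not involve Correct.* Fix a substream. For $k<k_*$ put $n=2^k$ and $v=V(2nR)$. The first $2n$ laws of the substream are within $v$ of $P$, and
$$v\mathcal H(nv)\le\Gamma(2nRv)/n\le2RB. \tag{6}$$
The conditional means $\beta=\beta^{(k)}$ of the signs satisfy
$$\mathbb E|\beta_i|=\mathrm{TV}(Q_i\otimes Q_{n+i},\ Q_{n+i}\otimes Q_i)\le4v.$$
The summands of $\mu_n(\beta)$ are independent. Symmetrize them, and use Jensen's inequality to replace each $|\beta_i|$ by a Bernoulli variable with that mean. Then (1), (F1) and (6) give
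$$\mathbb E\|\mu_n(\beta)-\mathbb E\mu_n(\beta)\|\lesssim v\mathcal H(nv)\le2RB.$$
Also $\|P-Q_1\|\le2V(R)\mathcal H(1)\le2\sqrt R\,B$. For $K\le k_*$ define
$$T_K=P-\hat Q_{2^K}-\sum_{k<K}\mu_{2^k}(\beta^{(k)}).$$
Identity (2) and symmetrization of $\hat Q_{2^K}$ now give
$$\mathbb E\|T_K\|\le2\mathcal H(2^K)+CL^3B. \tag{7}$$

*The initial set.* Fix a model $w^*$ with excess risk at most $1/t$, and let $w'\in S_0$ have the same pattern. Their losses differ by at most $1/t$ on all $q$ substreams used to build $S_0$. So, for each of these substreams,
$$P(f_{w'}-f_{w^*})\le\|T_{k_*}\|+(L+1)/t.$$
By Markov's inequality and independence, with probability at least $1-4^{-q}$ one of them has $\|T_{k_*}\|\lesssim L^3B$. On this event the best model $w^\circ$ in $S_0$ satisfies $\mathcal E_P(w^\circ)\le\varepsilon$.

*One round.* We maintain the following invariant, which holds for $r=0$:
$$w^\circ\in S_r,\qquad P(f_w-f_{w^\circ})\le2^{-r}\ \text{ for all }w\in S_r.$$
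Suppose it holds in a round with $\rho=2^{-r}\ge\varepsilon$, and condition on the substreams already used. Then $S_r\subseteq\mathcal F_P(2\rho)$. Since $\rho\ge\Lambda_0B$, we have $K\le k_*$ and $\mathcal H(2^K)\le\eta$. By (7), $\mathbb E\|T_K\|\le3\eta$.

Call a scale $k<K$ *good* if $|\beta^{(k)}|_1\le\hat\delta$. This event is determined by the pairs at that scale. Conditionally on good pairs, Correct estimates $\mu_n(\beta^{(k)})$ with expected error at most $\eta$.

If $v=0$, the scale is always good. Otherwise put $\delta=\min\{1,400Lv\}$. Markov's inequality gives $\Pr[|\beta^{(k)}|_1>\delta]\le1/(100L)$. Apply Lemma 3 with $\tau=c_0/L^3$. If the constant in $\Lambda_0$ is large compared with $1/c_0^2$, then
$$\tau^2n/64\ge2nR/\Lambda_0,\qquad \delta/\tau\le\Lambda_0v.$$
The hypothesis, used at $2\rho$ and $2nR\le N$, bounds the local complexity by $6\rho$. Together with (6), this gives
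$$\mathbb E\Psi(\delta)\lesssim\frac{c_0\rho}{L^2}+\frac{L^8B}{c_0}+\frac1t.$$
Choose $c_0$ small, and then the constant in $\Lambda_0$ large, so that $\mathbb E\Psi(\delta)\le\eta/(100L)$. Then $\hat\delta\ge\delta$ except with probability $1/(100L)$.

All scales are therefore good with probability at least $0.98$. The expected error of one estimate, restricted to this event, is at most $(L+3)\eta\le\rho/150$. So each estimate is within $\rho/12$ of $P$ in $\|\cdot\|_{S_r}$ with probability at least $0.9$.

By Hoeffding's inequality, more than half of the $q$ estimates are this accurate, except with probability $e^{-q/8}\le e^{-2L}$. In that case each accurate estimate has median distance at most $\rho/6$. Hence $\hat\mu$ is within $\rho/6$ of an accurate estimate, and $\|\hat\mu-P\|_{S_r}\le\rho/4$. It follows that $w^\circ$ survives, and that every survivor has risk within $\rho/2$ of that of $w^\circ$. The invariant is preserved.

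*Conclusion.* The total failure probability is at most $(L+1)e^{-2L}\le1/t$. Since $2^{-L}<\varepsilon$, the invariant reaches some $r\le L$ with $2^{-r}<\varepsilon$. Then $\hat w\in S_L\subseteq S_r$ has excess risk at most $2\varepsilon$. ∎

### A.2 In Presence of Curvature

We use two published bounds for classes of $[0,1]$-valued functions. Both pass to the losses by the Lipschitz assumption.

- On any $n$ points there is a sup-norm $\gamma$-cover of log-size $\lesssim d(\gamma/4)\ln^2(2n/\gamma)$ [1].
- Under any probability measure there is an $L_2$ $\gamma$-cover of log-size $\lesssim d(c\gamma)\ln(2/\gamma)$ [16].

**Proof of Theorem 3.** Write $P=P_0$, $r=r_\theta(\Delta)$ and $\gamma_j=2^{-j}$. Checking the cases $d(\gamma)\Delta\le1$ and $d(\gamma)\Delta>1$ separately shows that
$$\gamma\min\{1,\sqrt{d(\gamma)\Delta}\}\le r\qquad\text{for }0<\gamma\le1. \tag{8}$$
By chaining with the $L_2$ covers, (1) holds with
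$$\mathcal H(x)=\min\Big\{1,\ \frac Ct+C\sum_{j=1}^L\gamma_j\min\big\{1,\sqrt{L\,d(c\gamma_j)/x}\big\}\Big\}.$$
This function has the required monotonicity. Take $N=\lfloor1/\Delta\rfloor$. By (8), $B(N)\le3\mathcal H(1/\Delta)\lesssim L^{3/2}r+1/t$.

It remains to bound $\omega_P(\rho;m,\delta)$ when $\rho\ge r$ and $\delta/m\le\Lambda_0^2\Delta$. Put $d_j=d(\gamma_j/4)$. Let $J$ be the largest $j\le L$ with $d_j\le t$, or $0$ if there is none. If $J<L$, then $d_{J+1}\Delta>1$ and (8) applies. In all cases $\gamma_J\lesssim r+1/t$.

For $1\le j\le J$, choose a maximal family of losses from $\mathcal F_P(\rho)$ in which every two members satisfy $P(|f-f'|>2\gamma_j)>t^{-2}$. Given $M\ge2$ members, a sample of $\lceil2t^2\ln M\rceil$ points separates all pairs by more than $2\gamma_j$ with positive probability. The sup-norm bound then gives $\ln M\lesssim d_j\ln^2(Ct^3\ln M)$. Since $d_j\le t$, the family has log-size $\lesssim d_jL^2$.

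By maximality, each loss $f$ from $\mathcal F_P(\rho)$ is within $2\gamma_j$ of some member $\pi_jf$, outside a set of mass $t^{-2}$. Let $\pi_0f$ be one fixed loss from $\mathcal F_P(\rho)$.

Now fix an $(m,\delta)$-tilt $g$. The remainder $f-\pi_Jf$ contributes $\lesssim r+1/t$ to $\mathbb E\|gP\|_{\mathcal F_P(\rho)}$. Each link $u=\pi_jf-\pi_{j-1}f$ satisfies
$$|P(gu)|\lesssim\gamma_j\min\{1,\delta\}+t^{-2},\qquad Pu^2\lesssim\min\{\gamma_j^2,\ b\rho^\theta\}.$$
Using either the first bound or the sub-Gaussian maximal inequality, level $j$ contributes at most a constant times
$$t^{-2}+\min\Big\{\gamma_j,\ \ \gamma_j\delta,\ \ L\sqrt{\min\{\gamma_j^2,b\rho^\theta\}\,d_j/m}\Big\}.$$
Since $\min\{x,y\}\le(xy^2)^{1/3}$, the outer minimum is at most
$$(\Lambda_0L)^{2/3}\min\big\{\gamma_j,\ \gamma_j(d_j\Delta)^{1/3},\ (b\rho^\theta\gamma_jd_j\Delta)^{1/3}\big\}.$$
By the definition of $r$, this last minimum is $\lesssim\max\{r,(b\rho^\theta r^{3-\theta})^{1/3}\}\le(b\rho r^2)^{1/3}$. Summing over the levels,
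$$\omega_P(\rho;m,\delta)\lesssim1/t+L(\Lambda_0L)^{2/3}(b\rho r^2)^{1/3}.$$
The hypotheses of Theorem 1 thus hold with $\varepsilon=C\sqrt b\,L^{13}(r+1/t)$. ∎

**Proof of Theorem 4.**

*Upper bound.* For $w,w'\in\mathcal F_P(\rho)$, the midpoint lies in $\mathcal F$ and has risk $\frac12(Pf_w+Pf_{w'})-\frac1{16}P(w-w')^2$. Hence $P(w-w')^2\le16\rho$, and every $P$ satisfies the Bernstein condition with $b=16$ and $\theta=1$. Apply Theorem 3 to the last $\lceil1/\Delta\rceil$ points. The additive term is absorbed because $r_1(\Delta)\ge\gamma_0\sqrt\Delta$.

*Lower bound.* Suppose $x_0,\dots,x_D$ are $\gamma$-shattered, with $D\ge1$. Mixing the shattering functions one coordinate at a time shows that $\mathcal F$ realizes, on these points, the whole cube of half-width $\gamma$ around the levels. It therefore realizes a cube of half-width $\gamma/2$ with rational centre $(c_0,\dots,c_D)$.

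Fix $\lambda\in(0,1]$ and $\kappa\in(0,1/2]$. Let $Q$ put mass $1-\lambda$ on $(x_0,c_0)$, and mass $\lambda/(2D)$ on each point $(x_i,c_i\pm1)$ with $i\ge1$. Define $g(x_i,c_i\pm1)=\pm\kappa\sigma_i$, and $g=0$ elsewhere. By Hoeffding's lemma, $g$ is a $(D/(\lambda\kappa^2),\lambda\kappa)$-tilt of $Q$.

We have $\phi(Q)=\lambda/4$. Put $a=\min\{\kappa,\gamma/2\}$, and take a model with $w(x_0)=c_0$ and $w(x_i)=c_i+a\sigma_i$. Under $(1+g)Q$ its risk is
$$\frac\lambda4(1+a^2-2a\kappa)\le\frac\lambda4(1-a\kappa).$$
Lemma 2, with $J=\lceil\log_2(8/(\lambda\kappa a))\rceil$, now gives
$$G_Q\Big(\frac D{32\lambda\kappa^2},\ 2\lambda\kappa\Big)\gtrsim\frac{\lambda\kappa a}{\log(2/(\lambda\kappa a))}. \tag{9}$$

Put $x=D\Delta/64$. The left side of (9) is at most $O_Q(\Delta)$ whenever $\lambda^2\kappa^3\le x$. There are two cases.

- If $x\le(\gamma/2)^3$, take $\kappa=\gamma/2$ and $\lambda=\sqrt{x/\kappa^3}$. Then $\lambda\kappa a\asymp\sqrt{\gamma D\Delta}$.
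- Otherwise take $\lambda=1$ and $\kappa=\min\{1/2,x^{1/3}\}$. Then $\lambda\kappa a\asymp\gamma\min\{1,(D\Delta)^{1/3}\}$.

When $d(\gamma)\ge2$ we may take $D=d(\gamma)-1\ge d(\gamma)/2$, or any $D\ge1/\Delta$ if $d(\gamma)$ is infinite. Then $\lambda\kappa a$ is at least a constant times the term of $r_1(\Delta)$ at scale $\gamma$. Scales with $d(\gamma)\le1$ contribute at most $\sqrt\Delta$ to $r_1(\Delta)$, while the scale $\gamma_0$ contributes at least $\gamma_0\sqrt\Delta$. So some choice has $\lambda\kappa a\gtrsim r_1(\Delta)\gtrsim\sqrt\Delta$, with constants depending on $\gamma_0$. Lemma 1 and (9) give the lower bound.

Finally, let $d(\gamma)\asymp\gamma^{-p}$. Up to constants, the supremum defining $r_1$ is attained at $\gamma\asymp1$ for $p\le1$, at $\gamma\asymp\Delta^{1/(3+p)}$ for $1\le p\le3$, and at $\gamma\asymp\Delta^{1/p}$ for $p\ge3$. Substituting gives the stated exponents. ∎

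**Proof of Proposition 1.** Constants may depend on $\mathcal F$. Let the window have length $n$.

Take the cube above at scale $\gamma_0$ on two points, and a rational $a\in[\gamma_0/4,\gamma_0/2]$. Put $z_\pm=(x_1,c_1\pm a)$ and $\lambda=\min\{1,n\Delta\}$. Let $P_i$ put mass $1-\lambda$ on $(x_0,c_0)$, mass $\lambda(1-\frac i{n+1})_+$ on $z_+$, and the rest on $z_-$. This stream has speed $\Delta$.

Exchanging $z_+$ and $z_-$ reverses the list $P_1,\dots,P_n$, so it leaves the law of the unordered window unchanged. Both streams have optimal current risk zero. For any model, the average of its two current risks is at least $\lambda a^2/4$. The learner's worst-case excess risk is therefore $\gtrsim\min\{1,n\Delta\}$. This settles the case $n>1/\Delta$.

On stationary streams, the worst-case excess risk is at least $G_Q(n,1)$ for any $Q$. Use (9) with $\lambda=1$, $D\asymp\gamma^{-p}$ and $\kappa=\min\{1/2,\sqrt{D/(32n)}\}$. The choices $\gamma\asymp n^{-1/(2+p)}$ and $\gamma\asymp n^{-1/p}$ give a lower bound of order $n^{-\alpha}/\log(2n)$, where $\alpha=\min\{2/(2+p),1/p\}$. The claim follows from $\max\{n^{-\alpha},n\Delta\}\ge\Delta^{\alpha/(1+\alpha)}$. ∎
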